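# A regeneration proof of ergodicity for the mixed auto-exponential dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed auto-exponential dynamics of Hardouin and Crivelli is a Markov chain of Markov fields on a finite set of sites, each site being either null or conditionally exponential. They proved positive recurrence and a law of large numbers for continuous coefficients, non-positive product interactions and conditional rates bounded away from zero. We give an elementary proof, which cuts the trajectory at its visits to the null configuration. The only limit theorem it uses is the strong law for independent variables. Continuity of the coefficients can be weakened to a local upper bound, and the convergence holds for every function integrable under the invariant law. We also show that the corresponding statement for the auto-normal dynamics is false without a further assumption.

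**Keywords:** mixed-state variable, auto-models, Markov chain, regeneration, law of large numbers

## 1 Introduction

Rainfall records and motion maps contain exact zeros alongside continuous measurements. To describe such data on a lattice, Hardouin and Yao ([7], [8]) extended the auto-models of Besag ([1]) to variables having an atom at zero. Hardouin and Crivelli ([6]) then let these fields evolve in time, within the framework of Guyon and Hardouin ([5]). Their main ergodic result, Proposition 2 of [6], concerns the exponential case, and it is the subject of this paper.

The proof in [6], the only earlier one that we know, is modelled on [5]. It checks the strong Feller property, obtains uniqueness of the invariant law from irreducibility, and concludes by the Lyapunov stability criterion ([3], 6.1.9 and 6.2.2). These tools are designed for chains which may never visit the same point twice.

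A mixed-state chain does revisit one point, the configuration in which every site is null. We show that this point is reached in two steps with a probability bounded below, whatever the starting point. The trajectory then splits into independent, identically distributed pieces, and the three tools above become unnecessary. We use only the strong Markov property and Kolmogorov's strong law: averages of i.i.d. integrable variables converge almost surely to their mean.

The ingredients have earlier sources. The bounds on the energy and on the conditional moments come from [6] and [7], and are proved again here. The decomposition into excursions is Doeblin's classical method (see [2], and [10], Chapters 10 and 17), and we write it out in full. Huang ([9]) uses the probability of observing only zeros to obtain mixing for a count model with bounded log-mean and conditionally independent sites. Forré ([4]) gives a direct treatment of chains with a positive transition density, when an invariant law is already known. Our contribution is to combine the two bounds into a two-step return estimate, which replaces the stability theory used in [6].

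In section 2 we recall the model and derive the form of its energy, so that no result of [6] is taken for granted. Section 3 contains the ergodic theorem and its proof. In section 4 we give a counterexample for the auto-normal dynamics.

## 2 Mixed-state spatio-temporal modelling

### 2.1 Mixed states

Let $E=\{0\}\cup\,]0,\infty[$, with the measure $m=\delta_0+\lambda$, where $\lambda$ is the Lebesgue measure. Let $\delta^*(u)=\mathbf 1_{u\neq0}$. A variable whose $m$-density is proportional to
$$\exp\{\theta_1\delta^*(u)-\theta_2u\},\qquad \theta_2>0,$$
is called mixed exponential. Its law is a mixture of $\delta_0$ and the exponential law of rate $\theta_2$, so its moment of integer order $r\ge1$ is at most $r!/\theta_2^r$.

### 2.2 The dynamics and its energy

Let $S$ be a set of $N$ sites and $\nu=m^{\otimes S}$. We write $\mathbf 0$ for the null configuration and $y^i=(y_j,\ j\ne i)$. Sums over $\{i,j\}$ run over unordered pairs of distinct sites, the interaction being zero for sites which are not neighbours. Functions are taken to be Borel measurable. The assumptions of [6] are the following.

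**[B1]** $X=\{X(t),\ t\ge0\}$ is a homogeneous Markov chain on $E^S$ with transition density
$$P(x,y)=Z(x)^{-1}\exp Q(y\mid x),\qquad Z(x)=\int \exp Q(y\mid x)\,\nu(dy)<\infty .$$

**[B2]** $Q(y\mid x)=\sum_iG_i(y_i\mid x)+\sum_{\{i,j\}}G_{ij}(y_i,y_j\mid x)$, and each potential vanishes when one of its arguments $y_i,y_j$ is zero. We write $G_{ji}(v,u\mid x)=G_{ij}(u,v\mid x)$.

**[B3]** Under $P(x,\cdot)$, the conditional density of $y_i$ given $y^i$ satisfies
$$\ln f_i(y_i\mid y^i,x)=\langle\theta_i(y^i,x),B_i(y_i)\rangle+C_i(y_i)+D_i(y^i,x),$$
with $B_i(0)=0$ and $C_i(0)=0$.

**[B4]** For each $i$, the vectors $B_i(u)$, $u\in E$, span $\mathbb R^d$.

The next result is Proposition 1 of [6]. It is the representation theorem of [8] applied for each fixed past, and we include the standard argument for completeness.

**Proposition 1** *Under [B1]–[B4], there are vectors $\alpha_i(x)$ and matrices $\beta_{ij}(x)=\beta_{ji}(x)^T$ such that*
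$$\theta_i(y^i,x)=\alpha_i(x)+\sum_{j\ne i}\beta_{ij}(x)B_j(y_j),$$
$$G_i(u\mid x)=\langle\alpha_i(x),B_i(u)\rangle+C_i(u),\qquad G_{ij}(u,v\mid x)=B_i(u)^T\beta_{ij}(x)B_j(v).$$

**Proof:** Fix $x$ and omit it. Computing $\ln f_i(u\mid y^i)-\ln f_i(0\mid y^i)$ from [B2] and from [B3] gives
$$G_i(u)+\sum_{j\ne i}G_{ij}(u,y_j)=\langle\theta_i(y^i),B_i(u)\rangle+C_i(u).\tag{1}$$
Taking $y^i=0$ yields the form of $G_i$, with $\alpha_i=\theta_i(0)$. Taking $y^i$ null except for $y_j=v$ then yields $G_{ij}(u,v)=B_i(u)^Tw(v)$ for some vector $w(v)$. By symmetry, each function $G_{ij}(u,\cdot)$ is a linear combination of the coordinates of $B_j$.

By [B4], there are $u_1,\dots,u_d$ such that the matrix $M$ with rows $B_i(u_k)^T$ is invertible. We have $Mw(v)=(G_{ij}(u_k,v))_{k\le d}=LB_j(v)$ for some matrix $L$, so $\beta_{ij}=M^{-1}L$ gives the form of $G_{ij}$. By [B4] this matrix is unique, whence $\beta_{ji}=\beta_{ij}^T$. Substituting in (1) and using [B4] once more gives $\theta_i$. ∎

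## 3 The mixed auto-exponential dynamics

We now take $B_i(u)=(\delta^*(u),-u)^T$ and $C_i=0$. Write
$$\alpha_i=\begin{pmatrix}a_i\\ b_i\end{pmatrix},\qquad \beta_{ij}=\begin{pmatrix}c_{ij}&d_{ij}\\ f_{ij}&e_{ij}\end{pmatrix},$$
all the entries being functions of the past $x$. Since $d_{ij}=f_{ji}$, Proposition 1 gives
$$\begin{aligned}Q(y\mid x)={}&\sum_ia_i(x)\delta^*(y_i)+\sum_{\{i,j\}}c_{ij}(x)\delta^*(y_i)\delta^*(y_j)\\&-\sum_iy_i\Big(b_i(x)+\sum_{j\ne i}f_{ij}(x)\delta^*(y_j)\Big)+\sum_{\{i,j\}}e_{ij}(x)y_iy_j .\end{aligned}\tag{2}$$
Given $x$ and $y^i$, site $i$ is therefore mixed exponential with rate
$$\lambda_i(y^i,x)=b_i(x)+\sum_{j\ne i}\{f_{ij}(x)\delta^*(y_j)-e_{ij}(x)y_j\}.\tag{3}$$
The admissibility conditions of [6] are:

**(A)** (i) $b_i(x)+\sum_{j\in A}f_{ij}(x)>0$ for all $x$, $i$ and $A\subset S\setminus\{i\}$.

(ii) $e_{ij}(x)\le0$ for all $x$ and $\{i,j\}$.

**Example**

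The parsimonious model of [6] has $d_{ij}=f_{ij}=0$, constant $c_{ij}$ and $e_{ij}$, and
$$a_i(x)=a_i+\sum_{l\in\partial i^-}\alpha_{li}\delta^*(x_l),\qquad b_i(x)=b_i+\sum_{l\in\partial i^-}\varepsilon_{li}x_l ,$$
where $\partial i^-$ is the past neighbourhood of $i$. It satisfies (A) exactly when $b_i>0$, $\varepsilon_{li}\ge0$ and $e_{ij}\le0$.

**Ergodicity of the dynamics**

Two more conditions are imposed in [6]:

**(E)** (i) The functions $a_i,b_i,c_{ij},d_{ij},e_{ij}$ are continuous on $[0,\infty[^S$.

(ii) There is $\eta>0$ such that $b_i(x)+\sum_{j\in A}f_{ij}(x)>\eta$ for all $x$, $i$ and $A\subset S\setminus\{i\}$.

Of (E)(i) we need only the following consequence.

**(L)** The functions $a_i$ and $c_{ij}$ are bounded above on bounded subsets of $[0,\infty[^S$.

Put $V_r(y)=\sum_iy_i^r$. We write $\mathbb P_x$ and $\mathbb E_x$ for the chain started at $x$, and $P\varphi(x)=\mathbb E_x\varphi(X(1))$.

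**Proposition 2** *Assume (A) and (E), or only (A), (E)(ii) and (L). Then the energy (2) defines a Markov chain which is positive Harris recurrent and has a unique invariant probability $\mu$. For every initial law and every $\mu$-integrable function $\varphi$,*
$$\frac1{n+1}\sum_{t=0}^n\varphi(X(t))\longrightarrow\mu(\varphi)\quad a.s.\tag{4}$$
*Moreover $\mu(V_r)\le N\,r!/\eta^r$ for every integer $r\ge1$. In particular, (4) holds whenever $|\varphi|\le aV_r+b$ for some constants $a,b$.*

**Proof:**

– *Two bounds.* Let $h(x)=\sum_ia_i(x)^++\sum_{\{i,j\}}c_{ij}(x)^+$. By (2), (A)(ii) and (E)(ii),
$$Q(y\mid x)\le h(x)-\eta V_1(y).$$
Integrating gives $Z(x)\le e^{h(x)}(1+1/\eta)^N$, so the chain is well defined. Since $Q(\mathbf 0\mid x)=0$ and $\nu(\{\mathbf 0\})=1$,
$$\mathbb P_x(X(1)=\mathbf 0)=1/Z(x)\ge e^{-h(x)}(1+1/\eta)^{-N}.\tag{5}$$
The same two assumptions make every rate (3) at least $\eta$. Conditioning each site on the others, we get
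$$PV_r(x)\le N\,r!/\eta^r\qquad\text{for all }x.\tag{6}$$

– *Return to $\mathbf 0$.* Let $K=\{V_1\le2N/\eta\}$. By (6) and Markov's inequality, $\mathbb P_x(X(1)\in K)\ge1/2$. By (L), $h$ is bounded on $K$. Applying (5) to the second step gives
$$\mathbb P_x(X(2)=\mathbf 0)\ge\rho:=\tfrac12\,e^{-\sup_Kh}(1+1/\eta)^{-N}>0\qquad\text{for all }x.\tag{7}$$
Thus $\tau=\min\{t\ge1:X(t)=\mathbf 0\}$ satisfies $\mathbb P_x(\tau>2k)\le(1-\rho)^k$. It is almost surely finite for every initial law, and $\ell=\mathbb E_{\mathbf 0}\tau<\infty$.

– *The invariant law.* Define a probability $\mu$ by
$$\mu(\varphi)=\frac1\ell\,\mathbb E_{\mathbf 0}\sum_{t=0}^{\tau-1}\varphi(X(t)),\qquad\varphi\ge0 .$$
The event $\{t<\tau\}$ depends only on $X(0),\dots,X(t)$, and $X(\tau)=X(0)$ under $\mathbb P_{\mathbf 0}$. Hence
$$\mu(P\varphi)=\frac1\ell\,\mathbb E_{\mathbf 0}\sum_{t=0}^{\tau-1}\varphi(X(t+1))=\mu(\varphi).$$
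So $\mu$ is invariant, and (6) gives $\mu(V_r)=\mu(PV_r)\le N\,r!/\eta^r$.

– *The law of large numbers.* By linearity we may take $\varphi\ge0$. Put $\Sigma_n=\sum_{t<n}\varphi(X(t))$, and let $\tau=\tau_1<\tau_2<\cdots$ be the successive visits to $\mathbf 0$ at positive times. By the strong Markov property, the pairs $(\tau_{k+1}-\tau_k,\ \Sigma_{\tau_{k+1}}-\Sigma_{\tau_k})$, $k\ge1$, are i.i.d. with mean $(\ell,\ \ell\mu(\varphi))$. Kolmogorov's strong law gives $\tau_k/k\to\ell$ and $\Sigma_{\tau_k}/k\to\ell\mu(\varphi)$ almost surely. For $\tau_k\le n<\tau_{k+1}$,
$$\frac{\Sigma_{\tau_k}}{\tau_{k+1}}\le\frac{\Sigma_n}{n}\le\frac{\Sigma_{\tau_{k+1}}}{\tau_k},$$
and (4) follows.

Finally, apply (4) to $\varphi=\mathbf 1_F$. Starting from any invariant probability $\mu'$ and taking expectations, we obtain $\mu'(F)=\mu(F)$, which is uniqueness. From any starting point, a set $F$ with $\mu(F)>0$ is almost surely visited infinitely often, which is Harris recurrence. ∎

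In the example, $a_i(x)$ is in general discontinuous at the null values, so (E)(i) fails. It is bounded, however, so (L) holds. Proposition 2 therefore covers every admissible choice of the parameters, with $\eta=\frac12\min_ib_i$.

**Comments**

Inequality (7) is Doeblin's condition, so it also gives a rate. It shows that $P^2$ multiplies the oscillation $\sup\varphi-\inf\varphi$ of a bounded function by at most $1-\rho$. Since $\mu(F)=\mu(P^t\mathbf 1_F)$, under the assumptions of Proposition 2 we have
$$\sup_{x,F}|\mathbb P_x(X(t)\in F)-\mu(F)|\le(1-\rho)^{\lfloor t/2\rfloor}.$$

Condition (L) cannot simply be dropped, nor can (E)(i) be read in a topology which isolates $0$ from $]0,\infty[$. Take one site, with $a(0)=0$, $b(0)=1$, and $b(x)=1+2/x^2$, $a(x)=\ln(b(x)/x)$ for $x>0$. From $x>0$, each of the events $\{X(1)=0\}$ and $\{X(1)>x/2\}$ has probability at most $x$. From $0<x<1/8$, the chain therefore avoids $0$ forever with probability at least $1-\sum_{t\ge0}2^{1-t}x>1/2$. Any invariant law gives positive mass to $0$, so (4) fails for $\varphi=\mathbf 1_{\{0\}}$.

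## 4 The mixed auto-normal dynamics

Here the state space is $\mathbb R$, with $m=\delta_0+\lambda$, and the continuous component is Gaussian. Propositions 3 and 4 of [6] assert positive recurrence for every well-defined model of this kind, and in particular under their condition (AG). The Gaussian moments are indeed finite, but they need not be bounded uniformly in the past as in (6), and the assertion fails. Proposition 2 is not affected.

Consider one site and the energy
$$Q(y\mid x)=-y^2/2+2xy.\tag{8}$$
This is model (12) of [6] with $b_1=1/2$, $\varepsilon_{11}=2$ and all other parameters zero. Condition (AG) reduces to $b_1>0$, so it is satisfied.

**Proposition 3** *The dynamics (8) is well defined and has no invariant probability.*

**Proof:** We have $Z(x)=1+\sqrt{2\pi}\,e^{2x^2}<\infty$. From $x$, the next state is $0$ with probability $1/Z(x)$, and otherwise has law $\mathcal N(2x,1)$. For $x>0$, the bound $Z(x)\ge x^2$ and Chebyshev's inequality give
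$$\mathbb P_x(X(1)<3x/2)\le1/x^2+4/x^2=5/x^2 .$$
Let $x\ge6$. Summing over the first step at which the chain fails to grow by a factor $3/2$, we see that such a step occurs with probability at most
$$5x^{-2}\sum_{t\ge0}(4/9)^t=9/x^2\le1/4 .$$
The set $[6,\infty[$ is reached in one step with positive probability from every point. Hence $X(t)\to+\infty$ with positive probability under every initial law.

If $\mu$ were an invariant probability, Fatou's lemma would give $\mathbb P_\mu(X(t)\to+\infty)\le\mu(]R,\infty[)$ for every $R$. Letting $R\to\infty$ gives a contradiction. ∎
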